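# Monotone Thresholds Minimize Concave Task-oriented Age of Information for I.I.D. Images and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that screens images with a lightweight classifier must decide which of them justify a long transmission. Gan, Wang, Xu and Chen formulated this as minimizing the Task-oriented Age of Information (TAoI), and stated a threshold theorem for a binary classifier, a fixed delay and a truncated linear age. We assume i.i.d. images, i.i.d. delays of finite variance that are independent of the images, and an untruncated age. For every classifier, transmission price and non-decreasing concave age penalty, we prove that it is optimal to transmit exactly when the classifier's posterior exceeds a non-increasing function of the TAoI. For a linear penalty, zero price and a fixed delay of $T\ge2$ slots, we obtain two further results. The optimal policy for a binary classifier is given explicitly. For any classifier, observing the TAoI saves at most $(T-1)/(2e)$ slots over stationary rules that ignore it, and this constant is sharp for every $T$. Finally, we show that the threshold structure can fail for a convex penalty, and also under the truncation used in the original theorem.

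## I. Introduction

In task-oriented communication, a delivery is useful only if it is both recent and relevant. The Age of Information (AoI) [1] measures the first property. The Task-oriented Age of Information (TAoI) [2] also accounts for the second, since it drops only when a delivered image contains the monitoring target. The sender has only a noisy indication of relevance, and a transmission blocks the channel for several slots. Skipping a doubtful image can therefore be worthwhile even when transmissions are free.

Several works study the structure of such decisions. In [2], the authors considered a binary classifier and a fixed delay, stated that a threshold policy is optimal, and computed it by relative value iteration. The extended version [3] added a single-threshold policy, reported to be slightly suboptimal. In [4], TAoI was used to choose among image resolutions and language models. The authors of [5] proved a threshold theorem for two transmission rates, and those of [6] obtained one for a source competing with updates of other lengths. Nonlinear penalties were treated in [7], [8] for random delays and in [9] for one-slot transmissions. In [4]–[9], however, the decision is made without observing the quality of the current sample. In [10], samples are selected by content, using rules that do not depend on the age.

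In this paper, we strengthen and correct the threshold theorem [2, Theorem 4]. Throughout, images and delays form independent i.i.d. sequences, and the delay has finite variance.

- **General threshold theorem (Theorem 4).** For the untruncated TAoI, we prove threshold optimality for any classifier, delay distribution, transmission price and non-decreasing concave penalty. Images whose posterior is at most an explicit cutoff, which does not depend on the penalty, need never be sent.
- **Explicit solution (Theorem 6).** For a binary classifier, fixed delay, linear penalty and zero price, we give the optimal threshold and average TAoI. We also determine exactly when each baseline policy of [2] is optimal.
- **Value of observing the TAoI (Theorem 7).** For a fixed delay $T\ge 2$, linear penalty and zero price, the supremum of this value over all image distributions and classifiers is $(T-1)/(2e)$.
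- **Counterexamples (Propositions 8 and 9).** With the truncation of [2], the threshold property can fail for every $T\ge2$ and every sufficiently large age limit. Without truncation, it can fail for a convex penalty.

We borrow from [2], [4] the use of concavity and slopes of the value function, but rely on none of their results. The proof in [2] concludes that either action, once optimal, stays optimal at all larger ages, which is not true in general. Our main new step is Lemma 3, which controls the advantage of transmitting at one critical posterior.

## II. System Overview

### A. System Model

Time is slotted, and decisions are made at time steps $t=1,2,\dots$. At step $t$ the sensor captures an image $X_t$ with a hidden label $Y_t\in\{0,1\}$, where $Y_t=1$ marks a target. The pairs $(X_t,Y_t)$ are i.i.d., with $\Pr(Y_t=1)=q>0$. A classifier returns $F(X_t)$ in an arbitrary output space. We call

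$$P_t=\Pr(Y_t=1\mid F(X_t))$$

the *score* of the image. The scores are i.i.d. copies of a variable $P\in[0,1]$ with mean $q$.

After seeing the score, the receiver chooses to skip ($a_t=0$) or to transmit ($a_t=1$). A skip lasts $L_t=1$ slot. A transmission lasts $L_t=S_t$ slots, cannot be interrupted, and reveals $Y_t$ on completion. The delays $S_t$ are i.i.d. copies of a positive integer variable $S$, with $\mu=\mathbb E[S]$ and $\mathbb E[S^2]<\infty$. They are independent of the images and unknown in advance.

### B. Task-oriented Age of Information

The TAoI at the start of step $t$ evolves from a fixed initial value according to

$$\Delta_{t+1}=\begin{cases}S_t,& a_t=1,\ Y_t=1,\\ \Delta_t+S_t,& a_t=1,\ Y_t=0,\\ \Delta_t+1,& a_t=0.\end{cases}$$

Let $f:\{1,2,\dots\}\to[0,\infty)$ be a non-decreasing concave penalty, and let $\eta\ge0$ be the price of a transmission. The cost of step $t$ is

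$$C_t=\eta a_t+\sum_{j=0}^{L_t-1}f(\Delta_t+j).$$

Admissible penalties include $x$, $\sqrt x$, $\log x$ and $\min\{x,K\}$.

### C. Optimization Problem

We minimize over all causal, possibly randomized, policies $\pi$:

$$V^*=\inf_\pi V_\pi,\qquad V_\pi=\limsup_{n\to\infty}\frac{\mathbb E\left[\sum_{t=1}^nC_t\right]}{\mathbb E\left[\sum_{t=1}^nL_t\right]}.$$

Always transmitting has finite cost, so $V^*<\infty$.

The *basic model* is the case $S\equiv T\ge2$, $f(x)=x$, $\eta=0$ and $\Delta_1=T$. There we write $\kappa=(T-1)/2$. With a binary classifier, this is problem (13) of [2], with $T_u=T$ and without the upper limit on the TAoI.

## III. SMDP Formulation and Solution

### A. SMDP Formulation

The problem is a Semi-Markov Decision Process (SMDP) with state $(\Delta_t,P_t)$. For a function $v$ of the age, define

$$\nabla v(x)=v(x+1)-v(x),\qquad Mv(x)=\mathbb E[v(x+S)],\qquad Nv(x)=\mathbb E\Big[\sum_{j=1}^{S-1}v(x+j)\Big].$$

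On bounded functions these operators commute. Moreover,

$$N1=\mu-1,\qquad N\nabla v(x)=Mv(x)-v(x+1).\tag{1}$$

As in [5], [7], we subtract a trial average cost $V$ in every slot and put $c=f-V$. Let $h(x)$ be the relative value before the score is observed. With the normalization $Mh(0)=\mathbb E[h(S)]=0$, the Bellman equation is

$$h(x)=c(x)+\mathbb E\min\{h(x+1),\ \eta+Nc(x)+(1-P)Mh(x)\}.\tag{2}$$

For a solution of (2), normalized or not, set $R=Mh$ and

$$A_p(x)=h(x+1)-\eta-Nc(x)-(1-p)R(x),\qquad D(x)=\mathbb E[A_P(x)^+].$$

Here $A_p(x)$ is the advantage of transmitting an image of score $p$ at age $x$. Equations (1) and (2) give

$$D=c+\nabla h,\qquad A_p=pR-\eta-ND.\tag{3}$$

**Lemma 1.** *Let $h$ solve (2) with $c=\tilde f-V$, where $0\le\tilde f\le f$.*

*(a) If $h$ is bounded and $Mh(0)\ge0$, then $V^*\ge V$.*

*(b) If $\tilde f=f$, $h$ is bounded below, $h(x)=O(x)$ and $Mh(0)=0$, then transmitting exactly when $A_{P_t}(\Delta_t)>0$ has average cost at most $V$.*

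*Proof:* See Appendix A. ∎

### B. Structural Analysis and Optimal Transmission Policy

Let $\phi(\theta)=\mathbb E[(P-\theta)^+]$, and let $\theta_0\in[0,1)$ be the unique root of

$$\theta_0=(\mu-1)\phi(\theta_0).\tag{4}$$

This is the classical cutoff for maximizing the reward rate in admission problems; see [11].

We first study a saturated penalty. In Lemmas 2 and 3, fix $K$ and $V<f(K)$, and let $c(x)=f(\min\{x,K\})-V$.

**Lemma 2.** *Equation (2) has a unique solution $h$ that is constant on $x\ge K$. It is non-decreasing and concave in $x$, continuous in $V$, and satisfies $h(K)>0$.*

*Proof:* See Appendix B. ∎

**Lemma 3.** *For this solution, $B=A_{\theta_0}$ is non-positive and non-decreasing in $x$.*

*Proof:* See Appendix C. ∎

Removing the saturation yields the main result.

**Theorem 4.** *Assume the model of Section II. If $V^*\ge\sup f$, then never transmitting is optimal. Otherwise, there is a non-increasing function $\theta:\{1,2,\dots\}\to[\theta_0,\infty)$ such that*

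$$a_t=1\iff P_t>\theta(\Delta_t)\tag{5}$$

*is an optimal policy. If in addition $\eta=0$, then*

$$\theta_0\le\theta(x)\le\theta_0+\frac{\phi(\theta_0)\,\mathbb E[S(S-1)]}{2x}.\tag{6}$$

*Proof:* See Appendix D. ∎

Equivalently, policy (5) sends an image of score $p$ exactly when $\Delta_t\ge\Omega(p)$, where $\Omega(p)=\min\{x:\theta(x)<p\}$. The age threshold $\Omega(p)$ is non-increasing in $p$ and infinite for $p\le\theta_0$. When $\eta=0$, it is finite for every $p>\theta_0$, and (6) bounds it independently of the penalty.

### C. Explicit Solution for a Binary Classifier

We now specialize to the basic model. An *age-blind rule* transmits with probability $\alpha(P_t)$, independently of the past, for a fixed function $\alpha$. Put

$$\bar a=\mathbb E[\alpha(P)],\qquad \ell=1+(T-1)\bar a,\qquad s=\frac{\mathbb E[P\alpha(P)]}{\ell},\qquad \rho=\frac{T\bar a}{\ell}.\tag{7}$$

Thus $s$ is the rate of target deliveries, and $\rho$ is the fraction of time spent transmitting. The following formula is a standard renewal computation.

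**Lemma 5.** *In the basic model, an age-blind rule has average TAoI $1/s+\kappa\rho$, interpreted as infinite if $s=0$.*

*Proof:* See Appendix E. ∎

Suppose that an image is *flagged*, with score $p_1$, with probability $g\in(0,1)$. Otherwise it is *unflagged*, with score $p_0<p_1$. In terms of the false-alarm and miss probabilities $p_A,p_B$ of [2], with $p_A+p_B<1$,

$$g=p_A(1-q)+(1-p_B)q,\qquad p_1=\frac{q(1-p_B)}{g},\qquad p_0=\frac{qp_B}{1-g}.$$

For $n\in\{T,T+1,\dots,\infty\}$, let $\pi_n$ send every flagged image, and send an unflagged image exactly when $\Delta_t\ge n$. The baselines of [2] are the always-transmit policy $\pi_T$ and the pre-identification based policy $\pi_\infty$.

Define $m=T/q$ and $\gamma=mp_0-(T-1)$. Let $\nu_x=0$ for $x<T$, $\nu_T=1$, and

$$\nu_x=(1-g)\nu_{x-1}+g(1-p_1)\nu_{x-T},\qquad x>T.\tag{8}$$

**Theorem 6.** *In the basic model with a binary classifier, $V_{\pi_n}=m+\kappa-\delta(n)$, where*

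$$\delta(n)=\frac{(1-g)\sum_{x<n}\nu_x(\kappa-\gamma x)}{m+(1-g)\gamma\sum_{x<n}\nu_x}.\tag{9}$$

*The policy $\pi_\Omega$ is optimal, where $\Omega=\infty$ if $\gamma\le0$, and otherwise*

$$\Omega=\min\Big\{n\ge T:\ \gamma n+\frac{(1-g)\gamma^2}{m}\sum_{x<n}\nu_x(n-x)\ge\kappa\Big\}.\tag{10}$$

*Moreover, $\pi_\infty$ is optimal if and only if $\gamma\le0$, and $\pi_T$ is optimal if and only if $\gamma T\ge\kappa$.*

*Proof:* See Appendix E. ∎

Hence both baselines can be beaten exactly when

$$1-\frac1T<\frac{p_0}{q}<\Big(1-\frac1T\Big)\Big(1+\frac1{2T}\Big).$$

Algorithm 1 evaluates (10) without value iteration. For $\gamma>0$, its loop runs at most $\lceil\kappa/\gamma\rceil$ times.

> **Algorithm 1: Direct Computation of the Threshold**
>
> 1. If $\gamma\le0$, return $\infty$.
> 2. Set $n\leftarrow T$, $\Sigma_0\leftarrow0$ and $\Sigma_1\leftarrow0$.
> 3. While $\gamma n+(1-g)\gamma^2\Sigma_1/m<\kappa$: compute $\nu_n$, then set $\Sigma_0\leftarrow\Sigma_0+\nu_n$, $\Sigma_1\leftarrow\Sigma_1+\Sigma_0$ and $n\leftarrow n+1$.
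> 4. Return $n$.

### D. The Value of Observing the TAoI

A sender can run an age-blind rule without learning the labels of delivered images. The next theorem gives the exact worst-case loss from doing so.

**Theorem 7.** *In the basic model with any classifier, let $W$ be the infimum of the average TAoI over age-blind rules. Then*

$$0\le W-V^*\le\frac{T-1}{2e}.$$

*For every $T\ge2$, the upper bound is approached by binary classifiers with $q\to0$.*

*Proof:* See Appendix F. ∎

## IV. Examples and Counterexamples

We first apply Theorem 6 to the parameters simulated in [2], where $p_A=p_B=0.1$. For $q=0.9$ we have $\gamma=1-4T/9$, so $\pi_\infty$ is optimal for every $T\ge3$. For $T=100$, it is optimal for every $q\le0.99$. Thus the gains over this baseline reported in [2] cannot occur in these ranges for the untruncated TAoI.

Next, consider the *truncated model* of [2]. It is the basic model with $\Delta_{t+1}$ replaced by $\min\{\Delta_{t+1},K\}$, while a transmission at age $x$ still costs $T(x+\kappa)$. A stationary deterministic policy is *of threshold type* if, for each classifier output, transmitting at one age implies transmitting at all larger ages.

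**Proposition 8.** *For all integers $T\ge2$ and $K>(3T-1)/2$, there are $q\in(0,1)$ and $p_A=p_B\in(0,1/2)$ for which no policy of threshold type is optimal in the truncated model.*

*Proof:* See Appendix G. ∎

The failure comes from applying the limit only at decision epochs. Applying it in every slot gives the penalty $f(x)=\min\{x,K\}$, for which Theorem 4 restores the threshold structure.

Finally, concavity cannot be replaced by convexity in Theorem 4.

**Proposition 9.** *Let $S\equiv2$, $\Delta_1=2$, $\eta=0$, $f(x)=(x-6)^+$, $q=4/5$, $p_A=1/3$ and $p_B=1/4$. Then no policy of threshold type is optimal.*

*Proof:* See Appendix H. ∎

## V. Conclusions

For independent i.i.d. images and finite-variance delays, we proved that a non-increasing score threshold minimizes every non-decreasing concave TAoI penalty, with any transmission price. In the basic model, we solved the binary case explicitly and found the sharp bound $(T-1)/(2e)$ on the value of observing the TAoI. The threshold structure can fail under a convex penalty, or when the age is truncated only at decision epochs. Temporally correlated images are not covered by our analysis.

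## Appendix

### A. Proof of Lemma 1

Let $Z_t=C_t-VL_t+h(\Delta_{t+1})-h(\Delta_t)$. Condition on the past, the score and the action. The expectation of $C_t-VL_t+h(\Delta_{t+1})$ is at least $c(\Delta_t)$, plus the corresponding entry of the minimum in (2), plus $a_tP_tMh(0)$. Equality holds if $\tilde f=f$.

Averaging over the score gives $\mathbb E[Z_t]\ge0$ for every policy in case (a), and $\mathbb E[Z_t]=0$ for the stated policy in case (b). Sum over $t\le n$ and divide by $\mathbb E[\sum_{t\le n}L_t]\ge n$. The $h$ terms telescope, and the assumed bounds on $h$ give both claims. ∎

### B. Proof of Lemma 2

For $x\ge K$, equation (2) reduces to

$$c(K)=\mathbb E\big[(Ph(K)-\eta-(\mu-1)c(K))^+\big].$$

As a function of $h(K)$, the right side is continuous and vanishes on $(-\infty,0]$. It is strictly increasing where positive and tends to infinity. Since $c(K)>0$, there is a unique root, which is positive and continuous in $V$.

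The right side of (2) involves $h$ only at ages greater than $x$. It therefore determines $h(K-1),\dots,h(1)$ in turn, each continuously in $V$.

Suppose that $h$ is non-decreasing and concave on $\{x+1,x+2,\dots\}$. Then $c$ and both entries of the minimum in (2) have these properties on $\{x,x+1,\dots\}$. Minima, sums and expectations preserve them. Backward induction completes the proof. ∎

### C. Proof of Lemma 3

All functions in this proof are constant on $x\ge K$, and hence bounded. Note that $A_p=B+(p-\theta_0)R$.

*Step 1: $B(K)\le0$.* If $B(K)>0$, then $D(K)\ge h(K)\phi(\theta_0)$. By (3) and (4),

$$B(K)\le\theta_0h(K)-(\mu-1)h(K)\phi(\theta_0)=0,$$

a contradiction.

*Step 2: two identities.* Put $b=\nabla B$, $d=\nabla D$, $r=\nabla R$ and $k=M\nabla c$. Lemma 2 gives $r\ge0$. Since $c$ is non-decreasing and concave, $k$ is non-negative and non-increasing. By (3),

$$b=\theta_0r-Nd,\qquad \nabla r=Md-k.$$

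Apply $\nabla$ to the first equation and use (1). This gives

$$b(x)=b(x+1)+\theta_0k(x)+(1-\theta_0)Md(x)-d(x+1).\tag{11}$$

Again by (1),

$$r(x+1)-(1-\theta_0)Mr(x)=\theta_0Mr(x)-N\nabla r(x)=Mb(x)+Nk(x).\tag{12}$$

*Step 3: the induction hypothesis.* We prove $b\ge0$ by backward induction, starting from $b(y)=0$ for $y\ge K$. Fix $x<K$ and assume $b(y)\ge0$ for all $y\ge x+1$. By Step 1, $B(y)\le0$ on this range. Consequently, for $y\ge x+1$:

- If $0\le p\le\theta_0$, then $A_p(y)\le0$. Indeed, $A_p(y)$ is affine in $p$, and both $A_0(y)=-\eta-ND(y)$ and $B(y)$ are non-positive.
- If $p>\theta_0$, then $\nabla A_p(y)=b(y)+(p-\theta_0)r(y)\ge0$.

Define $\omega(p)\in[0,1]$ by

$$\nabla(A_p^+)(x+1)=\omega(p)\nabla A_p(x+1),$$

taking $\omega(p)=0$ when the left side vanishes. In particular, $\omega(p)=0$ for $p\le\theta_0$. We claim that

$$\nabla(A_p^+)(y)\ge\omega(p)\nabla A_p(y),\qquad y\ge x+2.$$

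If $\omega(p)=0$, this holds because the left side is non-negative. If $\omega(p)>0$, then $p>\theta_0$ and $A_p(x+2)>0$. The left side then equals $\nabla A_p(y)\ge0$, and the claim follows from $\omega(p)\le1$.

Let $\omega_0=\mathbb E[\omega(P)]$ and $\omega_1=\mathbb E[\omega(P)(P-\theta_0)]$. Averaging over the score gives

$$d(y)\ge\omega_0b(y)+\omega_1r(y)\quad(y\ge x+1),\qquad\text{with equality at }y=x+1.\tag{13}$$

*Step 4: closing the induction.* Substitute (13) into (11), and then use (12):

$$b(x)\ge(1-\omega_0)b(x+1)+\big[(1-\theta_0)\omega_0-\omega_1\big]Mb(x)+\big[\theta_0k(x)-\omega_1Nk(x)\big].$$

The first term is non-negative by hypothesis. So is the second, because its coefficient equals $\mathbb E[\omega(P)(1-P)]$. For the third, we have $0\le\omega_1\le\phi(\theta_0)$ and $0\le Nk(x)\le(\mu-1)k(x)$. Thus $\omega_1Nk(x)\le\theta_0k(x)$ by (4).

Hence $b(x)\ge0$. So $B$ is non-decreasing, and Step 1 gives $B\le0$. ∎

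### D. Proof of Theorem 4

Never transmitting costs at most $\sup f$, which proves the first statement. Assume $V^*<\sup f$, and consider any $K$ with $f(K)>V^*$.

*Normalization.* For the solution in Lemma 2, $Mh(0)$ is continuous in $V\in[0,f(K))$. It is non-negative at $V=0$, because then $h\ge0$ by backward induction. It is negative for $V\in(V^*,f(K))$, by Lemma 1(a). Hence it vanishes at some $V_K\in[0,V^*]$. Let $h_K$ be the corresponding solution.

*Passage to the limit.* All bounds in this paragraph are uniform in $K$. Since $f(x)=O(x)$ and $\mathbb E[S^2]<\infty$, choosing the second entry in (2) gives

$$h_K(x)\le O(x)+(1-q)Mh_K(x).$$

Each $h_K$ is bounded, so iteration yields $h_K(x)\le O(x)$. By (3),

$$0\le\nabla h_K(x)\le (Mh_K(x))^++V^*=O(x).$$

The normalization now shows that $h_K(1)=-\mathbb E[\sum_{y=1}^{S-1}\nabla h_K(y)]$ is bounded below. Therefore $|h_K(x)|=O(x)$.

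Along a subsequence, $V_K\to\bar V\le V^*$ and $h_K\to h$ pointwise. By dominated convergence, $h$ solves (2) with $c=f-\bar V$ and $Mh(0)=0$, and the advantages converge as well. Thus $h$ is non-decreasing and concave, while $B$ is non-positive and non-decreasing. By Lemma 1(b), $\bar V=V^*$, and it is optimal to transmit exactly when $A_p(x)>0$.

*The threshold.* The function $R$ is non-decreasing and concave on $\{0,1,\dots\}$, with $R(0)=0$. If $R(1)=0$, then $R\equiv0$. In that case (3) gives $D\equiv0$ and $\nabla h=V^*-f$, which is negative for large $x$, a contradiction. So $R(x)>0$ for all $x\ge1$. Define

$$\theta(x)=\frac{\eta+ND(x)}{R(x)}=\theta_0+\frac{-B(x)}{R(x)}.$$

Then $A_p(x)=R(x)(p-\theta(x))$, which gives (5). In the last fraction, the numerator is non-negative and non-increasing, and the denominator is positive and non-decreasing. Hence $\theta$ is non-increasing and at least $\theta_0$.

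Finally, $D=R\,\phi(\theta)\le R\,\phi(\theta_0)$. Concavity and $R(0)=0$ give $R(x+j)\le(1+j/x)R(x)$. For $\eta=0$, it follows that

$$\theta(x)\le\phi(\theta_0)\,\mathbb E\Big[\sum_{j=1}^{S-1}\Big(1+\frac jx\Big)\Big],$$

which is (6) by (4). ∎

### E. Proofs of Lemma 5 and Theorem 6

*Lemma 5.* If $s=0$, the age is never reset and the average is infinite. Let $s>0$. At age $x$, a step has expected length $\ell$ and expected cost $\ell(x+\kappa\rho)$. The expected change of $\Delta_t/s$ is $\ell(1/s-x)$. The last two quantities sum to $\ell(1/s+\kappa\rho)$. Each step resets the age with probability $s\ell>0$, so $\mathbb E[\Delta_t]$ is bounded. Telescoping proves the lemma. ∎

We prove Theorem 6 in three steps.

*Step 1: some $\pi_n$ is optimal.* Take $h$ from Appendix D, and let $\zeta=\lim_x\nabla h(x)$, so that $\nabla h\ge\zeta$. Then $R(x)/x\to\zeta$, and $D(x)/x\to1$ by (3). Dividing $D=\mathbb E[(PR-ND)^+]$ by $x$ and taking limits gives

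$$1=\mathbb E[(P\zeta-(T-1))^+].$$

By this identity, the age-blind rule that transmits when $P\zeta>T-1$ has $1/s=\zeta$. Lemma 5 gives $V^*\le\zeta+\kappa$. Thus, for $x\ge T$,

$$D(x)=x-V^*+\nabla h(x)\ge x-\kappa>0.$$

So policy (5) always sends flagged images, and it equals some $\pi_n$.

Since $\phi(p_0)=q-p_0$, equation (4) shows that $p_0\le\theta_0$ exactly when $\gamma\le0$. In this case, policy (5) is $\pi_\infty$.

*Step 2: the cost of $\pi_n$.* A cycle starts at age $T$ and ends at the next target delivery. Each step ends it with probability at least $gp_1$, which justifies the telescoping below. For $x<n$, the probability that the cycle contains a decision at age $x$ satisfies (8), so it equals $\nu_x$.

First use a potential equal to $m$ during the cycle and $0$ at its end. The step length plus the expected potential change is $T-mp$ for a transmission with score $p$, and $1$ for a skip. The former has mean zero over the score. Skipping an unflagged image instead of sending it adds $\gamma$. The mean cycle length is therefore the denominator of (9).

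Next use the potential $m(x-T)$, which vanishes at both ends of the cycle. The quantity $C_t-(m+\kappa)L_t$ plus the expected potential change is $(T-mp)x$ for a transmission, and $x-\kappa$ for a skip. The former again has mean zero. Skipping an unflagged image instead adds $\gamma x-\kappa$. The renewal-reward theorem now gives (9).

*Step 3: the best $n$.* Let $\gamma>0$. By (9), $\delta(n+1)$ is a convex combination, with positive weights, of $\delta(n)$ and $\kappa/\gamma-n$. Therefore $\delta$ increases strictly up to the first $n$ with $\delta(n)\ge\kappa/\gamma-n$. It does not increase at that step, and decreases strictly afterwards. This first $n$ is thus a maximizer, and clearing denominators gives (10).

Since $\delta(\infty)=\lim_n\delta(n)$, the policy $\pi_\infty$ is strictly suboptimal when $\gamma>0$. If $\gamma T\ge\kappa$, then (10) gives $\Omega=T$. If $\gamma T<\kappa$, then $\delta(T+1)>0=\delta(T)$ whatever the sign of $\gamma$, so $\pi_T$ is not optimal. ∎

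### F. Proof of Theorem 7

Clearly $W\ge V^*$. Every age-blind rule has $s\le\rho/T$, so its cost is at least $T/\rho+\kappa\rho\ge T+\kappa$. Hence $W_1=W-\kappa\ge T$. By Lemma 5 and convexity, every rule satisfies

$$s\le\frac1{W-\kappa\rho}\le\frac{1-\rho}{W}+\frac{\rho}{W_1}.\tag{14}$$

*A test function.* For real $y\ge0$, define

$$U(y)=\begin{cases}Wy-\kappa We^{y/W-1},&y\le W,\\ W_1y,&y\ge W.\end{cases}$$

Then $U'(y)=W-\kappa e^{\min\{y,W\}/W-1}$. So $U$ is concave, $W_1\le U'\le W$, and $U(y)\le W_1y$. For $y\ge2\kappa$, put

$$\Gamma(y)=y-W+U'(y-2\kappa)-U(y)/W.$$

This function is continuous. Except at one point, its derivative is $(W-U'(y))/W+U''(y-2\kappa)$, which is non-negative by the formula for $U'$. Since $2\kappa<W$,

$$\Gamma(y)\ge\Gamma(2\kappa)=\frac\kappa e\big(e^{2\kappa/W}-1\big).$$

Set $V=W-\kappa/e$ and $u(x)=U(x-T+\kappa)-U(\kappa)$ for $x\ge T$. Then $u(T)=0$ and $0\le u(x)\le Wx$. Concavity gives $\nabla u(x)\ge U'(x-\kappa)$, and therefore

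$$x-V+\nabla u(x)-\frac{u(x+T)}{W}\ \ge\ \Gamma(x+\kappa)-\frac\kappa e\big(e^{\kappa/W}-1\big)\ \ge\ 0.\tag{15}$$

Using $U'\ge W_1$ and $U(y)\le W_1y$, we also obtain

$$x+\kappa-V+\frac{u(x+T)-u(x)}{T}-\frac{u(x+T)}{W_1}\ \ge\ \frac{U(\kappa)}{W_1}-\kappa\Big(1-\frac1e\Big)\ \ge\ 0.\tag{16}$$

The last inequality follows from $e^z\le1+(e-1)z$ at $z=\kappa/W\in[0,1]$.

*The upper bound.* Given the past, any policy acts at step $t$ through some function $\alpha$ of the score. With the quantities (7) and $\Delta_t=x$, the conditional mean of $C_t-VL_t+u(\Delta_{t+1})-u(\Delta_t)$ is $\ell$ times

$$(1-\rho)\big[x-V+\nabla u(x)\big]+\rho\Big[x+\kappa-V+\frac{u(x+T)-u(x)}{T}\Big]-s\,u(x+T).$$

This is non-negative by (14)–(16). Summing gives

$$\mathbb E\Big[\sum_{t\le n}C_t\Big]\ge V\,\mathbb E\Big[\sum_{t\le n}L_t\Big]-W\,\mathbb E[\Delta_{n+1}].$$

If $V_\pi<\infty$, then $\sum_{t\le n}\mathbb E[\Delta_t]=O(n)$, so $\mathbb E[\Delta_{n+1}]/n\to0$ along a subsequence. Thus $V_\pi\ge V$, which proves $W-V^*\le\kappa/e$.

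*Sharpness.* For a large integer $m$, choose

$$q=\frac Tm,\qquad p_1=1,\qquad p_0=\frac{T-1+\kappa/m}{m},\qquad g=\frac{q-p_0}{1-p_0}.$$

Then $\gamma=\kappa/m$, and $mg\to1$ as $m\to\infty$. Every age-blind rule satisfies

$$1-ms=\frac{\mathbb E[(1-\alpha(P))(mP-T+1)]}{\ell}\ge\gamma(1-\rho).$$

Hence $1/s\ge m+\kappa(1-\rho)$, with equality for always transmitting. Lemma 5 gives $W=m+\kappa$. Since $\nu_x=(1-g)^{x-T}$ for $x\ge T$, formula (9) yields

$$W-V^*\ge\delta(m)\longrightarrow\kappa\int_0^1(1-z)e^{-z}\,dz=\frac\kappa e.\qquad∎$$

### G. Proof of Proposition 8

Choose $q<1$ with $T/q+\kappa<K$, and let $p_A=p_B=\varepsilon\in(0,1/2]$. Under every policy, both states of age $K$ are reachable from every state. The SMDP is thus finite and unichain, so its average-cost Bellman equation has a solution [12, Sec. 11.4]. Let $h$ be this solution averaged over the score, with $h(T)=0$.

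The optimal cost $V^*$ is continuous in $\varepsilon$, being a minimum over finitely many unichain policies. Truncation cannot increase the cost of always transmitting, so

$$z=K-V^*\ge K-T/q-\kappa>0.$$

Put $w=(T-1)(z+T/2)$. From ages $K-1$ and $K$, both a skip and a failed transmission lead to age $K$. The advantages of transmitting are therefore

$$A_p(K)=ph(K)-w,\qquad A_p(K-1)=A_p(K)+2\kappa.$$

The Bellman equation at $K$ reads $z=\mathbb E[(Ph(K)-w)^+]$, and it determines $h(K)$ uniquely.

Consider the continuous function

$$\Xi(\varepsilon)=\frac{p_0}{p_1}\Big(w+\frac zg\Big)-w.$$

We have $\Xi(1/2)=z/g>0$. As $\varepsilon\to0$, we have $\Xi+w\to0$, while $w\ge2\kappa$. So $\Xi(\varepsilon)=-\kappa$ for some $\varepsilon\in(0,1/2)$. For this $\varepsilon$, the value $(w+z/g)/p_1$ solves the equation for $h(K)$. Consequently,

$$A_{p_0}(K)=-\kappa<0<\kappa=A_{p_0}(K-1).$$

For a stationary policy, $V_\pi-V^*$ equals the stationary mean of its excess over the Bellman minimum, divided by the mean step length. An optimal stationary policy must therefore attain that minimum at every recurrent state. In particular, it skips at $(K,p_0)$. It transmits at $(K,p_1)$, since otherwise its cost would be $K>V^*$. Thus age $T$ is recurrent.

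If this policy were of threshold type, it would skip every unflagged image. The state $(K-1,p_0)$ would then be reachable from age $T$, and hence recurrent. Skipping there does not attain the Bellman minimum, a contradiction. ∎

### H. Proof of Proposition 9

Here $g=2/3$, $p_1=9/10$ and $p_0=3/5$. Set $V=9/241$ and

$$h(2)=0,\qquad h(3)=\frac15-\frac{5V}2,\qquad h(4)=\frac12-\frac{8V}3,\qquad h(5)=1-\frac{5V}2,$$

with $h(x)=\frac52(x-5-V)$ for $x\ge6$. Direct substitution gives

$$A_{p_0}(2)=-\frac{13V}{30},\qquad A_{p_0}(3)=\frac1{10}-\frac{2V}3,\qquad A_{p_0}(x)=\frac{x-4-V}2\quad(x\ge4).$$

It also gives $A_{p_1}(x)=A_{p_0}(x)+\frac3{10}h(x+2)>0$, and shows that (2) holds for all $x\ge2$. The proof of Lemma 1(b) does not use concavity. Hence the policy that skips only at $(2,p_0)$ and $(4,p_0)$ costs at most $V$.

Now take a policy of threshold type. If it never transmits, its cost is infinite. Otherwise, its cycles between target deliveries have geometric tails. Telescoping $h$ over a cycle shows that its cost exceeds $V$, unless it attains the minimum in (2) at every state visited with positive probability.

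Such a policy would have to skip at $(2,p_0)$ and transmit at $(2,p_1)$, so it would visit ages $3$ and $4$. It would then have to transmit at $(3,p_0)$ and skip at $(4,p_0)$. This is impossible for a policy of threshold type. ∎
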